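\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\head}[1]{\vspace{2mm}\noindent\textbf{#1}}

\title{An Integral Test for Assortment Optimization\\ under Markov Chain Models of Choice Overload}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller who widens an assortment can lose sales, an effect known as \emph{choice overload}. Goutam, Goyal and Soret build it into the Markov chain choice model by making a customer less likely to stop at a product when offered rivals lie one transition away. Their algorithms require a transition matrix of constant rank. We let the comparison run for any number of transitions, so that their model is the case of depth one, and we determine which stopping functions are tractable at arbitrary rank and depth. Fix a continuous nonincreasing stopping function $\phi$ with $\phi(0)=1$, and any bound greater than one on the expected number of visits to a single product. If $\int_0^\infty\phi<\infty$ or $\inf\phi>0$, then assortment optimization has a randomized constant-factor approximation. For every other $\phi$ it is NP-hard to approximate within any constant. Among decreasing power laws, the tractable ones are exactly those under which an ever larger assortment of identical products drives sales to zero. For the original one-step model we obtain a constant factor, independent of the overload parameter, on tree-based and gravity chains with bounded revisits and sufficiently small self-transitions.

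\vspace{2mm}
\textit{Key words}: assortment optimization, choice overload, Markov chain, maximum principle
\end{abstract}

\section{Introduction}

Retailers and online platforms must decide which of many substitutable products to display. Given products $N=\{1,\dots,n\}$ with prices $p_i\ge0$, and a choice model that gives the probability $\pi(i,S)$ of selling $i$ when $S$ is displayed, the assortment optimization problem is
$$
\OPT=\max_{S\subseteq N}R(S),\qquad R(S)=\sum_{i\in S}\pi(i,S)\,p_i .
$$
It is solvable in polynomial time under the Multinomial Logit (MNL) model \cite{TvR}. The same is true of the more general Markov chain model, where a customer moves between products until she meets one that is offered \cite{BGG,FT}. Constrained versions of the latter have constant-factor approximations \cite{DGSY,Udw}.

In these models an extra product never lowers the probability of a sale. Experiments show that it can \cite{IL}. Assortment problems that allow for this effect have been studied under search costs \cite{WS}, sequential variants of MNL \cite{FBV,BST} and decision forests \cite{AM}. The work closest to ours is that of Goutam, Goyal and Soret \cite{GGS}. In their Generalized Markov chain model with transition probabilities $\rho_{ij}$, a customer at an offered product $i$ buys it with probability
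\begin{equation}\label{eq:ggs}
\mu(i,S)=\exp\Big(-\alpha\sum_{j\in S\cup\{0\}}\rho_{ij}\Big),
\end{equation}
where $0$ is the no-purchase state, and otherwise moves on. They show that the assortment problem is NP-hard. They give approximation schemes for rank one and, under further assumptions, for constant rank.

Two questions remain. The first is whether strong choice overload can be optimized on a chain of arbitrary rank. The second is what the stopping function should be. The exponential in \eqref{eq:ggs} is presented in \cite{GGS} as one option among many. It is compared there with a reciprocal function, which in rank one is easy to optimize but produces no overload. This suggests that overload is the source of the computational difficulty. We show that when both the rank and the depth of the comparisons are unrestricted, the roles are reversed: the exponential admits a constant-factor approximation on chains with bounded revisits, and $1/(1+s)$ does not.

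\subsection{Our Contributions}

\head{The Model.} We keep the walk of \cite{GGS} and extend the stopping rule by one parameter, the \emph{depth} $\tau\in\{1,2,\dots,\infty\}$. The \emph{load} $L_i(S)$ is the expected number of other offered products that the chain meets within $\tau$ steps of $i$. The customer stops at $i\in S$ with probability $a_i\,\phi(L_i(S))$, where $a_i\in[0,1]$. Throughout, a \emph{stopping function} is a continuous nonincreasing map $\phi:[0,\infty)\to[0,1]$ with $\phi(0)=1$. The \emph{revisit number} $r$ of a chain is the largest expected number of visits to a product by a walk started there.

\head{The Integral Test.} Our main result classifies all stopping functions.

\begin{theorem}\label{thm:main}
Fix a stopping function $\phi$ and a number $r_0>1$. Consider assortment optimization on instances with $r\le r_0$, where the chain, the prices, the $a_i$ and the depth are the input.
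\begin{enumerate}
\item[(i)] If $\int_0^\infty\phi(s)\,ds<\infty$ or $\inf\phi>0$, then a randomized polynomial-time algorithm has expected revenue at least $c\cdot\OPT$, where $c>0$ depends only on $\phi$ and $r_0$. This remains true under a cardinality constraint.
\item[(ii)] Otherwise, it is NP-hard to approximate $\OPT$ within any constant factor.
\end{enumerate}
\end{theorem}

For example, unless $\mathrm{NP}=\mathrm{RP}$, the function $\phi(s)=(1+s)^{-\gamma}$ with $\gamma>0$ admits a constant factor if and only if $\gamma>1$. These are exactly the exponents for which sales vanish as a homogeneous assortment grows (Section~\ref{sec:examples}). Part (ii) needs unbounded depth. At any fixed depth our algorithm gives a constant factor for every $\phi$.

\head{The Exponential Function.} For $\phi(s)=e^{-\alpha s}$ we obtain the guarantee $1/(e(1+r(1+\alpha)))$ at every rank and depth. A refinement loses only a factor $O(1+\alpha+\log\log(r+2))$. We prove that the dependence on $r$ cannot be removed altogether unless $\mathrm{NP}=\mathrm{RP}$.

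\head{The One-Step Model.} The algorithm also handles the original rule \eqref{eq:ggs} with large $\alpha$ on chains whose transition weights decay exponentially in a tree metric, or as a fixed power of the distance in any metric. If $r$ and $\alpha\max_i\rho_{ii}$ are bounded, the guarantee is a constant that depends on neither $\alpha$ nor the rank.

\head{Techniques.} The algorithm rests on the maximum principle of potential theory \cite{KSK}: the load anywhere exceeds the largest load on the assortment by at most one. Integrating this over the level sets of the stopping probabilities shows that they satisfy \emph{linear} packing constraints with right-hand side $1+\int\phi$. We add these constraints to the linear program of \cite{FT} and round. The rounding borrows the threshold argument of prophet inequalities \cite{SC}, the adjusted prices of \cite{DGSY}, and the thinning used in contention resolution \cite{CVZ}.

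The hardness proof composes the set system of Lund and Yannakakis \cite{LY} recursively, in the manner of Halperin and Krauthgamer \cite{HK}. Two further steps are needed. A divergent integral lets us turn gradual overload into outright conflicts between blocks of products. A choice of prices then lets a single chain carry comparisons in one direction and substitution in the other.

\head{Outline.} Section~\ref{sec:model} defines the model, and Section~\ref{sec:prob} treats choice probabilities and examples. Section~\ref{sec:opt} gives the two halves of Theorem~\ref{thm:main}. Sections~\ref{sec:exp} and~\ref{sec:feature} cover the exponential function and the one-step model. Section~\ref{sec:concl} concludes, and the longer proofs are in Section~\ref{sec:proofs}.

\section{Markov Chain Model with Comparisons of Any Depth}\label{sec:model}

\subsection{The Underlying Chain}

The states are $N_+=N\cup\{0\}$, and $0$ is absorbing. A customer starts at $i\in N$ with probability $\lambda_i$, and at $0$ with the remaining probability. She moves from $i$ to $j$ with probability $\rho_{ij}$. We write $\rho$ for the matrix $(\rho_{ij})_{i,j\in N}$ and assume that its spectral radius is below one. Define
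$$
G=(I-\rho)^{-1},\qquad \nu^T=\lambda^TG,\qquad H_i=\nu_i/G_{ii},\qquad r=\max_iG_{ii}.
$$
For a walk that continues until it reaches $0$, $\nu_i$ is the expected number of visits to $i$ and $H_i$ is the probability of at least one. A walk from $j\neq i$ visits $i$ with probability $G_{ji}/G_{ii}$. Acyclic chains have $r=1$, and $r\le1/\epsilon$ if all $\rho_{i0}\ge\epsilon$. A bound on $r$ does not limit the length of the walk.

\subsection{The Stopping Rule}

For $j\ne i$ let $h_{ij}$ be the probability that the walk from $i$ visits $j$ within $\tau$ steps, and let $h_{ii}=0$. A finite $\tau$ is written in unary, so $h$ is computable in polynomial time. We set
$$
L_i(S)=\sum_{j\in S}h_{ij}\quad(i\in N),\qquad
\mu(i,S)=\begin{cases}a_i\,\phi(L_i(S))& i\in S,\\ 0& i\notin S.\end{cases}
$$
On each visit to $i$, the customer buys $i$ with probability $\mu(i,S)$. Otherwise she takes another step of the chain.

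With $\phi\equiv1$ and $a_i=1$ this is the model of \cite{BGG}. With $\tau=1$, $\phi(s)=e^{-\alpha s}$ and $a_i=e^{-\alpha(\rho_{i0}+\rho_{ii})}$ it is exactly \eqref{eq:ggs}. Inputs are rational. In the statements about exponential stopping rules we follow \cite{GGS} in treating elementary functions as exactly computable.

\section{Choice Probabilities and Examples}\label{sec:prob}

\subsection{Choice Probabilities}

It is convenient to let the walk continue after the purchase. Run it until it reaches $0$, and \emph{mark} each visit to a product $j$ independently with probability $\mu(j,S)$. Then $\pi(i,S)$ is the probability that the first mark is at $i$. Let
\begin{equation}\label{eq:w}
w_i(S)=\sum_{j\ne i}\pi(j,S)\,G_{ji}/G_{ii}
\end{equation}
be the probability that the first mark is at another product and $i$ is visited afterwards.

The number of visits to $i$ by a walk from $i$ is geometric with mean $G_{ii}$. If each is marked with probability $m$, then at least one is marked with probability
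$$
\psi_i(m)=\frac{mG_{ii}}{1-m+mG_{ii}}.
$$
This function is increasing in $m$, and
\begin{equation}\label{eq:psi}
\psi_i(m)\ge m,\qquad \tfrac12\min\{1,mG_{ii}\}\le\psi_i(m)\le\min\{1,mG_{ii}\}.
\end{equation}
Call a stopping rule \emph{monotone} if $\mu(i,S)\ge\mu(i,T)$ whenever $i\in S\subseteq T$. The rules of Section~\ref{sec:model} are monotone.

\begin{lemma}\label{lem:basic}
For every monotone stopping rule and every $S$:
\begin{enumerate}
\item[(a)] the vector $y=\pi(\cdot,S)$ satisfies $y^TG\le\lambda^TG$;
\item[(b)] if $i\in S$ and $\psi=\psi_i(\mu(i,S))$, then $\pi(i,S)+\psi\,w_i(S)=H_i\psi$, and hence $\pi(i,S)\le H_i\psi\le\nu_i\,\mu(i,S)$;
\item[(c)] $w_i(S\setminus\{i\})\ge w_i(S)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), coordinate $i$ on the left counts expected visits to $i$ from the first mark on, while the right counts all visits. In (b), both sides of the identity are the probability that some visit to $i$ is marked. For (c), generate the marks for both assortments from the same uniform variables. Removing $i$ deletes the marks at $i$ and keeps all others. So if the first mark was not at $i$, it stays off $i$ and can only move earlier.
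\end{proof}

\subsection{Examples}\label{sec:examples}

\head{Example 1 (Homogeneous Graph).} As in \cite{GGS}, let $\lambda_j=\rho_{ij}=1/(n+1)$ for all $j\in N_+$. Take $a_i=1$ and $\tau=\infty$. Then $r=2$ and $h_{ij}=1/2$ for $i\ne j$. An assortment of $k$ products makes a sale with probability
$$
\frac{k\,\phi((k-1)/2)}{1+k\,\phi((k-1)/2)},
$$
whatever the size of the catalog. This tends to zero exactly when $s\phi(s)\to0$. That holds for every integrable $\phi$, and it holds for $(1+s)^{-\gamma}$ if and only if $\gamma>1$.

At depth one, loads are at most $1$, and the best assortment size under \eqref{eq:ggs} with equal prices is about $(n+1)/\alpha$ \cite{GGS}. To produce overload at a fixed assortment size, the one-step model must therefore let $\alpha$ grow with $n$. The next example shows what such growth costs on general chains.

\head{Example 2 (Arbitrary Graph).} Given a graph on $N$, put $\rho_{ij}=1/(2n)$ on its edges and send the remaining probability to $0$. Let $\lambda_i=1/n$, $a_i=p_i=1$, $\tau=1$ and $\phi(s)=e^{-\alpha s}$ with $\alpha=2n\ln n$. A product with $d$ offered neighbors has stopping probability $n^{-d}$, and $\nu_i\le2/n$. If $S$ induces $k$ isolated vertices, then $k\le nR(S)\le2(k+1)$. Up to a constant factor this is the maximum independent set problem, which is NP-hard to approximate within $n^{1-\epsilon}$ \cite{Zuc}.

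\section{Assortment Optimization for a General Stopping Function}\label{sec:opt}

\subsection{Hardness When the Integral Diverges}

\begin{theorem}\label{thm:hard}
Let $\phi$ be a stopping function with $\phi(s)\to0$ and $\int_0^\infty\phi=\infty$. For all $r_0>1$ and $\delta\in(0,1/20)$, it is NP-hard to distinguish $\OPT\ge1/3$ from $\OPT\le3\delta$ on instances with $\tau=\infty$, all $a_i=1$ and $r\le r_0$. The prices can be taken in an interval $[1,C]$, where $C$ depends only on $\phi$, $r_0$ and $\delta$.
\end{theorem}

The divergence is used as follows. If $m$ products along a path are offered, their stopping probabilities sum to at most $\phi(0)+\dots+\phi(m-1)$. When this sum is unbounded, a long path earns a fair share of its potential only if many of its products are offered. It then puts a large load on every product that leads into it, and since $\phi\to0$, those products stop selling. The proof is in Section~\ref{pf:hard}.

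\subsection{Our Algorithm When the Integral Converges}

The load on a product matters only if that product is offered. This makes the obvious constraints on an assortment conditional, and so nonconvex. The next lemma replaces them by linear constraints that hold at \emph{every} product.

\begin{lemma}\label{lem:budget}
(a) For every chain and depth, the inequality
\begin{equation}\label{eq:mp}
L_i(T)\le c_0+c_1\max_{j\in T}L_j(T)\qquad\text{for all } i\in N,\ \emptyset\ne T\subseteq N
\end{equation}
holds with $c_0=c_1=1$.

(b) Suppose that \eqref{eq:mp} holds with $c_0,c_1\ge0$. Let $\phi$ be any stopping function and $S\subseteq N$. Put $x_j=\phi(L_j(S))$ for $j\in S$ and $x_j=0$ otherwise. Then
$$
\sum_jh_{ij}x_j\le c_0+c_1\int_0^\infty\phi(s)\,ds\qquad\text{for all } i\in N.
$$
\end{lemma}

\begin{proof}
(a) Consider the first product $j\in T\setminus\{i\}$ that the walk from $i$ meets within $\tau$ steps, if there is one. Every other product counted by $L_i(T)$ lies in $T\setminus\{j\}$ and is met within $\tau$ further steps. Now apply the strong Markov property.

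(b) For $u\in(0,1)$ let $T_u=\{j:x_j>u\}$, and let $m(u)$ be the length of the interval $\{s:\phi(s)>u\}$. Each $j\in T_u$ has $L_j(T_u)\le L_j(S)\le m(u)$. Therefore
$$
\sum_jh_{ij}x_j=\int_0^1L_i(T_u)\,du\le\int_0^1\big(c_0+c_1m(u)\big)\,du=c_0+c_1\int_0^\infty\phi(s)\,ds. \qedhere
$$
\end{proof}

For a budget $B$, consider the linear program
\begin{equation}\label{eq:lp}
\begin{aligned}
\LP(B)=\max\ \ & p^Ty\\
\text{s.t. }\ & y^TG\le\lambda^TG,\qquad x\in[0,1]^n,\\
& 0\le y_i\le a_i\nu_ix_i,\qquad \textstyle\sum_jh_{ij}x_j\le B\qquad(i\in N).
\end{aligned}
\end{equation}
Take $y=\pi(\cdot,S)$ for an optimal $S$, and $x$ as in Lemma~\ref{lem:budget}(b). By Lemmas~\ref{lem:basic} and~\ref{lem:budget}, $\LP(B)\ge\OPT$ whenever $B\ge c_0+c_1\int\phi$.

Sampling products in proportion to $x$ keeps the expected loads small. However, cheap products may then intercept customers on their way to expensive ones. The next lemma prevents this by setting a price threshold for each product.

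\begin{lemma}\label{lem:round}
Let $\mu$ be a monotone stopping rule and $\xi,b\in[0,1]^n$. One can compute in polynomial time a vector $g$ with
\begin{equation}\label{eq:g}
g_i=(\rho g)_i+\frac{\xi_ib_i}{G_{ii}}\,(p_i-g_i)^+\qquad(i\in N).
\end{equation}
Let $W=\{i:p_i>g_i\}$, and let $A$ contain each $i$ independently with probability $\xi_i$. Suppose that, for some $\theta\ge0$,
$$
\E\big[\min\{b_i,\ \psi_i(\mu(i,A\cup\{i\}))\}\big]\ge\theta\,b_i\qquad\text{whenever }\xi_i>0 .
$$
If $y\ge0$ and $C\ge0$ satisfy $y^TG\le\lambda^TG$ and $y_i\le C\,H_i\xi_ib_i$ for all $i$, then
$$
\E[R(A\cap W)]\ge\frac{\theta}{1+C}\;p^Ty .
$$
\end{lemma}

The proof is in Section~\ref{pf:round}. Algorithm~\ref{alg} combines the two lemmas.

\begin{algorithm}[h]
\caption{Rounding with budget $B$ and sampling rate $\sigma\in(0,1]$}\label{alg}
\begin{algorithmic}
\Procedure{OverloadRounding}{$B,\sigma$}
\State Find an optimal solution $(x,y)$ of \eqref{eq:lp}
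\State Solve \eqref{eq:g} with $\xi=\sigma x$ and $b=a$
\State Put each product $i$ in $A$ independently with probability $\sigma x_i$
\State \textbf{return} $\{i\in A: p_i>g_i\}$
\EndProcedure
\end{algorithmic}
\end{algorithm}

In the algorithm, $y_i\le a_i\nu_ix_i\le(r/\sigma)H_i\xi_ia_i$. By \eqref{eq:psi}, the minimum in Lemma~\ref{lem:round} is at least $a_i\phi(L_i(A))$. Hence
\begin{equation}\label{eq:master}
\E[R(A\cap W)]\ \ge\ \frac{\min_i\E[\phi(L_i(A))]}{1+r/\sigma}\,\LP(B),
\qquad\text{and}\qquad \E[L_i(A)]\le\sigma B .
\end{equation}

\begin{theorem}\label{thm:alg}
Let $\phi$ be an integrable stopping function. Choose rationals $B\ge1+\int_0^\infty\phi$ and $s_0\in(0,1]$ with $\phi(s_0)\ge1/2$. For every chain and depth, Algorithm~\ref{alg} with $\sigma=s_0/(2B)$ has expected revenue at least
$$
\frac{\OPT}{4\,(1+2rB/s_0)} .
$$
If instead $\inf\phi>0$, the choice $B=n$, $\sigma=1/2$ gives at least $\OPT\cdot\inf\phi/(1+2r)$. Under a constraint $|S|\le k$, half of each guarantee can be attained.
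\end{theorem}

\begin{proof}
In the first case Markov's inequality gives $L_i(A)\le s_0$ with probability at least $1/2$, so $\E[\phi(L_i(A))]\ge1/4$. In the second case the budget constraints are vacuous, so $\LP(B)\ge\OPT$. Both bounds now follow from \eqref{eq:master}.

For a cardinality constraint with $k\ge1$, add the valid inequality $\sum_ix_i\le k$ to \eqref{eq:lp}, and return the empty set if the output has more than $k$ products. The resulting revenue is that of the rule $\mu(i,S)\mathbf 1\{|S|\le k\}$, which is monotone. So \eqref{eq:master} holds with $\phi(L_i(A))$ multiplied by $\mathbf 1\{|A\setminus\{i\}|<k\}$. This indicator has mean at least $1-\sigma\ge1/2$ by Markov's inequality. Both factors are nonincreasing in $A$, so by Harris's inequality the mean of their product is at least the product of their means.
\end{proof}

Theorems~\ref{thm:hard} and~\ref{thm:alg} prove Theorem~\ref{thm:main}. Since $\sum_jh_{ij}\le\tau$, the first bound of Theorem~\ref{thm:alg} also holds for every stopping function with $B=\tau$ when the depth is finite.

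\section{The Exponential Stopping Function}\label{sec:exp}

For the function used in \cite{GGS}, revisits have very little effect on the guarantee.

\begin{theorem}\label{thm:exp}
Let $\phi(s)=e^{-\alpha s}$ with $\alpha>0$. For every chain and depth, each of the following expected revenues can be attained in randomized polynomial time:
$$
\frac{\OPT}{e\,(1+r(1+\alpha))}\qquad\text{and}\qquad
\frac{\OPT}{4e\,\big(5+4\alpha+5\log_2(1+\ln r)\big)} .
$$
\end{theorem}

The total exponent $\alpha L_i(S)$ can be of order $\alpha n$, as in Example 1. The guarantees depend only on $\alpha$, which bounds the effect of a single rival. On acyclic chains the first ratio tends to $1/(2e)$ as $\alpha\to0$, however large $\alpha n$ is. The proof is in Section~\ref{pf:exp}.

Some dependence on $r$ is necessary, even for the exponential. We prove the following in Section~\ref{pf:revisit}.

\begin{theorem}\label{thm:revisit}
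Let $\phi$ be a stopping function that is positive everywhere and tends to $0$. If $\tau=\infty$ and $r$ is unrestricted, then it is NP-hard to approximate $\OPT$ within any constant factor.
\end{theorem}

\section{A Note on Feature Based Chains in the One-Step Model}\label{sec:feature}

We now return to the original rule \eqref{eq:ggs}. For a chain built from product features, a stronger form of \eqref{eq:mp} can hold already at depth one. Suppose that
\begin{equation}\label{eq:kernel}
\rho_{ij}=\frac{v_jK_{ij}}{\sum_{m\in N_+}v_mK_{im}}\qquad(i\in N,\ j\in N_+),
\end{equation}
where the attractions $v_j>0$ are arbitrary and the similarity $K$ is symmetric with positive entries. Say that $K$ has \emph{four-point constant} $\kappa\ge1$ if
\begin{equation}\label{eq:four}
\kappa\,K_{jl}K_{mi}\ge\min\{K_{jm}K_{li},\ K_{lm}K_{ji}\}\qquad\text{for all } i,j,l,m\in N_+ .
\end{equation}

\begin{theorem}\label{thm:feature}
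Consider the model \eqref{eq:ggs} with $\alpha>0$ on a chain satisfying \eqref{eq:kernel} and \eqref{eq:four}, and let $\rho_*=\max_{i\in N}\rho_{ii}$. With suitable $B$ and $\sigma$, Algorithm~\ref{alg} has expected revenue at least
$$
\frac{\OPT}{e\,\big(1+\kappa r(1+\alpha\rho_*)\big)} .
$$
\end{theorem}

The proof is in Section~\ref{pf:feature}. On the homogeneous graph, $\alpha\rho_*\le1$ says only that the ideal assortment size $(n+1)/\alpha$ is at least one. Two families satisfy \eqref{eq:four}, and neither has bounded rank.

\head{Trees.} If $K=e^{-d}$ for a tree metric $d$, then \eqref{eq:four} with $\kappa=1$ is the usual four-point condition for trees. This covers product taxonomies. It also covers the feature based formulation in \cite[Section 7]{GGS} when the exponent has a concave kink in one attribute and is linear in the others. In that case the linear parts go into $v$, and $d$ is a distance on the line.

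\head{Gravity Chains.} If $K=(1+d)^{-\gamma}$ for any metric $d$ and $\gamma>0$, then we can take $\kappa=4^\gamma$. To see this, let $D=1+d$. By symmetry we may assume that $D_{jm}$ is the least of $D_{jm},D_{li},D_{lm},D_{ji}$. The triangle inequality then gives $D_{jl}\le2D_{lm}$ and $D_{mi}\le2D_{ji}$.

\section{Conclusion}\label{sec:concl}

When comparisons follow the chain to any depth and revisits are bounded, the approximability of the model is decided by the stopping function alone. Among functions that tend to zero, the dividing line is convergence of $\int\phi$. In particular, the exponential function of \cite{GGS} supports arbitrarily strong choice overload at arbitrary rank with a constant-factor guarantee. We do not claim that our constants are optimal. We have not determined how fast the best ratio deteriorates when the integral diverges, and we have not studied estimation of the depth from data.

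\section{Proofs of the Remaining Lemmas and Theorems}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:hard}}\label{pf:hard}

A Label Cover instance is a bipartite graph $(V_1,V_2,E)$ with a map $\chi_e:[q]\to[q]$ on each edge. A labeling $f:V_1\cup V_2\to[q]$ satisfies $e=(v_1,v_2)$ if $\chi_e(f(v_1))=f(v_2)$. We use the following theorem \cite{ALMSS,Raz}. For every $\epsilon>0$ there is a $q$ for which it is NP-hard to distinguish \emph{yes instances}, where some labeling satisfies all edges, from \emph{no instances}, where every labeling satisfies at most an $\epsilon$ fraction.

Let $M=\lceil2/\delta\rceil$ and $\epsilon=1/(2M^2)$, which fixes $q$. Choose $k$ with $(1-4^{-M}/2)^k\le\delta/2$, and a positive rational $\eta\le\delta/((k+1)q^k)$. These and all later parameters are independent of the instance.

\head{Step 1: A colored partial order.} A \emph{base color} is a pair $(e,z)$ with $e=(v_1,v_2)\in E$ and $z\in\{0,1\}^q$. An \emph{atom} consists of a vertex, a label and a base color, in one of the forms
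$$
(v_1,b,(e,z))\ \text{ with } z_{\chi_e(b)}=1,\qquad (v_2,b,(e,z))\ \text{ with } z_b=0 .
$$
A \emph{word} is a sequence of $k$ atoms, and its \emph{color} is the sequence of their base colors. Let $\Omega$ be the set of words and $\mathcal C$ the set of all sequences of $k$ base colors. Each edge has $2^q$ base colors and $q2^q$ atoms, so $|\Omega|=q^k|\mathcal C|$.

Write $\omega\prec\omega'$ if, at the first position where the two words differ, their atoms have the same vertex and $\omega$ has the smaller label. This relation is transitive, as one checks at the earlier of the two first differences. An \emph{antichain} is a set of words no two of which are related.

\begin{lemma}\label{lem:antichain}
In a yes instance, some antichain contains exactly one word of each color. In a no instance, the words of any antichain have at most $\delta|\mathcal C|$ colors.
\end{lemma}

\begin{proof}
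The number of atoms of base color $(e,z)$ whose label agrees with a labeling $f$ is
\begin{equation}\label{eq:count}
z_{\chi_e(f(v_1))}+1-z_{f(v_2)} .
\end{equation}
If $f$ satisfies every edge, this is always $1$. The words whose atoms all agree with $f$ then form the required antichain.

Now let $X$ be an antichain in a no instance. Within $X$, a given prefix is followed by a given vertex with at most one label. So we can attach a labeling to every sequence of fewer than $k$ atoms, in such a way that each atom of each word of $X$ agrees with the labeling attached to the atoms before it. Call any sequence of atoms with this property \emph{obedient}.

Draw base colors $c_1,\dots,c_k$ independently and uniformly. Let $Z_s$ be the number of obedient sequences with base colors $c_1,\dots,c_s$, so that $Z_0=1$. Since \eqref{eq:count} has mean $1$, $(Z_s)$ is a nonnegative martingale. It exceeds $M$ at some time with probability at most $1/M\le\delta/2$.

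Condition on $c_1,\dots,c_s$ with $1\le Z_s\le M$, and let $\mathcal F$ be the set of labelings attached to the $Z_s$ sequences. For any $f,f'\in\mathcal F$, at most an $\epsilon$ fraction of the edges have $\chi_e(f(v_1))=f'(v_2)$. So for at least half of the edges, the sets $\{\chi_e(f(v_1)):f\in\mathcal F\}$ and $\{f(v_2):f\in\mathcal F\}$ are disjoint. On such an edge, $z$ is $0$ on the first set and $1$ on the second with probability at least $4^{-M}$, and then $Z_{s+1}=0$. It follows that
$$
\Pr[Z_k\ge1]\le\delta/2+(1-4^{-M}/2)^k\le\delta .
$$
Every color that occurs in $X$ has $Z_k\ge1$.
\end{proof}

Give an atom with label $b$ the rank $b$ if its vertex is in $V_1$, and $q+b$ otherwise. The \emph{type} $t(\omega)\in\{1,\dots,(2q)^k\}$ of a word is the lexicographic position of its sequence of ranks. A word is determined by its color and type, and $\omega\prec\omega'$ implies $t(\omega)<t(\omega')$.

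For a position $s$ and a label $b$, the \emph{cylinder} $Y(\omega,s,b)$ consists of the words that share their first $s-1$ atoms and their $s$-th vertex with $\omega$, and have $s$-th label $b$. Cylinders are nonempty, and for each $s$ the distinct cylinders partition $\Omega$. Call $Y(\omega,s,b)$ a \emph{rival} of $\omega$ if $b$ exceeds the $s$-th label of $\omega$. The union of the rivals of $\omega$ is $\{\omega':\omega\prec\omega'\}$.

\head{Step 2: Separate chains for comparison and substitution.} Let $\Phi(m)=\sum_{j=0}^{m-1}\phi(j)$. Starting from $m_1=1$, choose in turn positive integers $n_1,m_2,n_2,m_3,\dots$ with
\begin{equation}\label{eq:scales}
\Phi(m_t)\le\eta\,\Phi(n_t),\qquad m_{t+1}\ge m_t,\qquad n_t\,\phi\Big(\frac{\eta\,m_{t+1}}{kq}\Big)\le\eta .
\end{equation}
This is possible because $\Phi(m)\ge\int_0^m\phi\to\infty$ and $\phi\to0$. Choose rationals $u_t$ with $1/2\le u_t\Phi(n_t)\le1$. Note that $u_t\le1$.

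For each word of type $t$, create a \emph{block} of $n_t$ products arranged in a path. Each product $i$ inherits the color and the type $t(i)$ of its word. Define a substochastic matrix $P$ as follows. Within a block, the walk moves to the next product. From the last product of the block of $\omega$, it picks $(s,b)\in[k]\times[q]$ uniformly. If $Y(\omega,s,b)$ is a rival of $\omega$, it moves to the first product of a uniformly random word of that cylinder. Otherwise it exits.

Let $L^P_i(S)$ be the load under $P$ at infinite depth, and define
$$
\widehat R(S)=\frac1{|\mathcal C|}\sum_{c\in\mathcal C}\Big(1-\prod_{i\in S\text{ of color }c}\big(1-u_{t(i)}\,\phi(L_i^P(S))\big)\Big).
$$
The \emph{value} of a word is the sum of $u_{t(i)}\phi(L^P_i(S))$ over the offered products $i$ of its block. If a block of type $t$ has $m$ offered products, their loads are at least $0,1,\dots,m-1$. Its value is therefore at most $u_t\Phi(m)\le1$.

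In a yes instance, offer all products in the blocks of the antichain of Lemma~\ref{lem:antichain}. After leaving the block of $\omega$, the $P$-walk visits only words $\omega'\succ\omega$, by transitivity. If $\omega$ is in the antichain, none of these is offered. So each offered block has value $u_t\Phi(n_t)\ge1/2$, and
\begin{equation}\label{eq:yes}
\max_S\widehat R(S)\ge1-e^{-1/2}>0.39 .
\end{equation}

In a no instance, fix any $S$. Call a word of type $t$ \emph{active} if at least $m_t$ products of its block are offered. Call a cylinder \emph{dense} if at least an $\eta$ fraction of its words are active. We discard three kinds of words.
\begin{itemize}
\item \emph{Inactive words.} Each has value at most $u_t\Phi(m_t)\le\eta$.
\item \emph{Words with a dense rival.} From any product of such a word of type $t$, the $P$-walk goes on to traverse an active block of higher type with probability at least $\eta/(kq)$. All loads in the block are then at least $\eta m_{t+1}/(kq)$, and its value is at most $\eta$ by \eqref{eq:scales}.
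\item \emph{Active words that lie in a cylinder that is not dense.} There are at most $\eta|\Omega|$ of these for each position $s$, and each has value at most $1$.
\end{itemize}
The discarded words have total value at most $(k+1)\eta|\Omega|\le\delta|\mathcal C|$.

The remaining words form an antichain. Indeed, if $\omega\prec\omega'$ and $\omega'$ remains, then the rival of $\omega$ that contains $\omega'$ is dense, so $\omega$ was discarded. By Lemma~\ref{lem:antichain}, the colors of the remaining words contribute at most $\delta$ to $\widehat R(S)$. The term of any other color is at most the total value of its words, all of which were discarded. Hence
\begin{equation}\label{eq:no}
\max_S\widehat R(S)\le2\delta .
\end{equation}

\head{Step 3: A single chain.} Give the $j$-th product of a block of type $t$ the \emph{level} $n_1+\dots+n_{t-1}+j$. Levels $\ell(i)$ lie in $[\Lambda]$, where $\Lambda=n_1+\dots+n_{(2q)^k}$ is a constant. Every $P$-move raises the level, and products of the same color have distinct levels.

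Imagine a shopper who draws a uniform color and scans its products in order of decreasing level. She inspects each product $i$ independently with probability $u_{t(i)}$. The inspected products form a Markov chain. Let $\hat\lambda$ be its initial vector and $Q$ its transition matrix. Thus, for $i$ and $j$ of the same color with $\ell(j)<\ell(i)$, the entry $Q_{ij}$ is $u_{t(j)}$ times the probability of skipping the products of that color between them. All other entries are zero.

For a small rational $\zeta>0$ with $\Lambda\zeta\le1/2$, our instance is
$$
\rho_{ij}=(1-\zeta)P_{ij}+\zeta^{\ell(i)-\ell(j)}Q_{ij},\qquad p_i=\zeta^{\ell(i)-\Lambda},\qquad \lambda_i=\hat\lambda_i/p_i,
$$
with $a_i=1$ and $\tau=\infty$. The rows of $\rho$ sum to at most one, and $1\le p_i\le\zeta^{-\Lambda}$. The instance has polynomial size. We show that its loads are governed by $P$ and its revenue by $Q$.

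\emph{Loads.} With probability $1-\zeta$, a step of $\rho$ is a step of $P$, possibly an exit. Call the other steps irregular. A $P$-walk exits within $\Lambda$ steps, so from any product an irregular step occurs with probability at most $\Lambda\zeta$. The expected length of the walk is therefore at most $\Lambda/(1-\Lambda\zeta)\le2\Lambda$. A return requires an irregular step, so $r\le1/(1-\Lambda\zeta)$. Coupling the two walks until the first irregular step gives
\begin{equation}\label{eq:loads}
|L_i(S)-L_i^P(S)|\le2\Lambda^2\zeta\qquad\text{for all } i \text{ and } S.
\end{equation}

\emph{Revenue.} Fix $S$, and write $\mu=(\mu(i,S))_i$ and $\Gamma=\mathrm{Diag}(1-\mu)$. Let $p_iF_i$ be the expected revenue from a customer at $i$. Then $R(S)=\hat\lambda^TF$. The matrix with entries $\rho_{ij}p_j/p_i$ equals $Q+P'$, where $0\le P'\le\zeta P$. Hence
$$
F=\mu+\Gamma(Q+P')F .
$$
Let $\widehat F$ solve $\widehat F=\mu+\Gamma Q\widehat F$. Its entries are the purchase probabilities of the shopper if she buys each inspected product $i$ with probability $\mu_i$. So $\|\widehat F\|_\infty\le1$, and $\hat\lambda^T\widehat F$ is given by the formula for $\widehat R(S)$ with $L_i$ in place of $L_i^P$. We have $F-\widehat F=(I-\Gamma Q)^{-1}\Gamma P'F$ and $(\Gamma Q)^\Lambda=0$. Therefore
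$$
\|F-\widehat F\|_\infty\le\Lambda\zeta\,\big(1+\|F-\widehat F\|_\infty\big),\qquad\text{so}\qquad\|F-\widehat F\|_\infty\le2\Lambda\zeta .
$$
Each color has at most $\Lambda$ products. With \eqref{eq:loads}, this gives
$$
|R(S)-\widehat R(S)|\le2\Lambda\zeta+\Lambda\sup_{|s-s'|\le2\Lambda^2\zeta}|\phi(s)-\phi(s')| .
$$
A stopping function is uniformly continuous. We can thus fix $\zeta$ so that this error is at most $\delta$ and $r\le r_0$. By \eqref{eq:yes} and \eqref{eq:no}, yes instances have $\OPT\ge0.39-\delta>1/3$, and no instances have $\OPT\le3\delta$. \hfill$\square$

\vspace{2mm}
No computability assumption on $\phi$ is needed here. The reduction uses finitely many constants, and a finite table of approximate values of $\phi$ suffices to evaluate $\widehat R(S)$ within $\delta$ for any assortment $S$ that an algorithm returns.

\subsection{Proof of Lemma \ref{lem:round}}\label{pf:round}

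\head{The thresholds.} Let $\beta_i=\xi_ib_i/G_{ii}$. Minimize $\sum_ig_i$ subject to
$$
g_i\ge(\rho g)_i,\qquad g_i\ge(\rho g)_i+\beta_i(p_i-g_i)\qquad(i\in N).
$$
The constant vector with entries $\max_ip_i$ is feasible. Every feasible vector satisfies $g=G(g-\rho g)\ge0$, so an optimum exists. At an optimum, one of the two constraints of each $i$ is tight. Otherwise we could lower $g_i$ slightly, which only relaxes the constraints of the other products. This proves \eqref{eq:g}.

Write $d_i=(p_i-g_i)^+$. Multiplying \eqref{eq:g} by $G$ gives
\begin{equation}\label{eq:rep}
g_j=\sum_iG_{ji}\beta_id_i,\qquad \lambda^Tg=\sum_iH_i\xi_ib_id_i .
\end{equation}

\head{Upper bound on $p^Ty$.} By \eqref{eq:rep}, the condition $y^TG\le\lambda^TG$ gives $y^Tg\le\lambda^Tg$, and the bound on each $y_i$ gives $y^Td\le C\lambda^Tg$. Since $p\le g+d$,
\begin{equation}\label{eq:upper}
p^Ty\le(1+C)\,\lambda^Tg .
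\end{equation}

\head{Lower bound on the revenue.} Let $S=A\cap W$. Every $j\in S$ has $p_j=d_j+g_j$. By \eqref{eq:w} and \eqref{eq:rep},
\begin{equation}\label{eq:split}
R(S)=\sum_j\pi(j,S)(d_j+g_j)\ \ge\ \sum_{i\in W}d_i\big(\pi(i,S)+\xi_ib_i\,w_i(S)\big).
\end{equation}
Fix $i\in W$ with $\xi_i>0$, and condition on $A\setminus\{i\}$. This fixes $S^+=S\cup\{i\}$ and $\psi=\psi_i(\mu(i,S^+))$. We have $S=S^+$ with probability $\xi_i$, and in either case $w_i(S)\ge w_i(S^+)$ by Lemma~\ref{lem:basic}(c). So the coefficient of $d_i$ in \eqref{eq:split} has conditional mean at least
$$
\xi_i\big(\pi(i,S^+)+b_i\,w_i(S^+)\big)
\ \ge\ \xi_i\,\frac{\min\{b_i,\psi\}}{\psi}\,\big(\pi(i,S^+)+\psi\,w_i(S^+)\big)
=\xi_iH_i\min\{b_i,\psi\}.
$$
The equality is Lemma~\ref{lem:basic}(b). If $\psi=0$, the resulting bound is trivial.

By monotonicity, $\psi\ge\psi_i(\mu(i,A\cup\{i\}))$. Taking expectations and using the hypothesis,
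$$
\E[R(S)]\ge\theta\sum_iH_i\xi_ib_id_i=\theta\,\lambda^Tg .
$$
Together with \eqref{eq:upper}, this proves the lemma. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:exp}}\label{pf:exp}

For the first bound, take $B=1+1/\alpha$ and $\sigma=1/(1+\alpha)$. Jensen's inequality gives $\E[e^{-\alpha L_i(A)}]\ge e^{-\alpha\sigma B}=1/e$, and \eqref{eq:master} applies.

For the second, we group products by the load that their revisits allow them to tolerate. Let $b_i=\min\{1,a_iG_{ii}\}$ and $z_i=\ln\max\{1,a_iG_{ii}\}\le\ln r$. By \eqref{eq:psi}, for all $s\ge0$,
\begin{equation}\label{eq:tol}
\tfrac12\,b_i\min\{1,e^{z_i-\alpha s}\}\le\psi_i(a_ie^{-\alpha s})\le b_i\min\{1,e^{z_i-\alpha s}\}.
\end{equation}
For integers $0\le k\le\log_2(1+\ln r)$, define
$$
N_k=\{i:2^k\le1+z_i<2^{k+1}\},\qquad \phi_k(s)=\min\{1,e^{2^{k+1}-1-\alpha s}\}.
$$
The sets $N_k$ partition $N$, and $\phi_k$ is a stopping function with integral $2^{k+1}/\alpha$.

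Let $\LP_k$ be the value of \eqref{eq:lp} with budget $1+2^{k+1}/\alpha$, with $x$ and $y$ supported on $N_k$, and with $y_i\le H_ib_ix_i$ in place of $y_i\le a_i\nu_ix_i$. For an optimal assortment $S$, put $y_i=\pi(i,S)$ and $x_i=\phi_k(L_i(S))$ on $S\cap N_k$, and zero elsewhere. This is feasible by Lemma~\ref{lem:basic}, inequality \eqref{eq:tol}, and Lemma~\ref{lem:budget} applied to $\phi_k$. Hence $\OPT\le\sum_k\LP_k$.

Take an optimal solution of the $k$-th program, and apply Lemma~\ref{lem:round} with the vector $b$ above and
$$
\xi=\sigma_kx,\qquad \sigma_k=\frac{2^{k-1}}{\alpha+2^{k+1}},\qquad C=\frac1{\sigma_k}=4+2^{1-k}\alpha .
$$
We have $\E[\alpha L_i(A)]\le2^{k-1}$. So for $i\in N_k$, with probability at least $1/2$, $\alpha L_i(A)\le2^k\le1+z_i$. By \eqref{eq:tol} we may take $\theta=1/(4e)$. The resulting assortment $S_k$ satisfies
$$
\LP_k\le4e\,(5+2^{1-k}\alpha)\,\E[R(S_k)] .
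$$
Return $S_k$ with probability proportional to $5+2^{1-k}\alpha$. These weights sum to at most $5+5\log_2(1+\ln r)+4\alpha$, which gives the bound. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:revisit}}\label{pf:revisit}

We add self-loops to the instance of Section~\ref{pf:hard}. At a product of type $t$, the new chain takes a step of $\rho$ with probability $1/J_t$ and otherwise stays in place. The positive integers $J_t$ are chosen below. Loads at infinite depth do not change. Summing over consecutive stays shows that the choice probabilities are those of the chain $\rho$ with the type-dependent stopping functions
$$
\phi_t(s)=\frac{J_t\,\phi(s)}{1-\phi(s)+J_t\,\phi(s)} .
$$
Each $\phi_t$ is a stopping function that tends to zero. The analysis of $R$ and $\widehat R$ in Steps 2 and 3 applies unchanged when blocks of type $t$ use $\phi_t$ and its partial sums $\Phi_t$, provided that \eqref{eq:scales} holds for $\phi_t$ and $\Phi_t$.

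Given $m_t$, take $n_t=\lceil2m_t/\eta\rceil$ and $J_t\ge1/\phi(n_t)$. Then $\phi_t\ge1/2$ on $[0,n_t]$, so
$$
\Phi_t(m_t)\le m_t\le\eta\,n_t/2\le\eta\,\Phi_t(n_t).
$$
The other two conditions in \eqref{eq:scales} hold for large $m_{t+1}$. We obtain the same gap as in Theorem~\ref{thm:hard}, with a revisit number that now depends on $\delta$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:feature}}\label{pf:feature}

Write $\rho(i,T)=\sum_{m\in T}\rho_{im}$. We claim that for $i\in N$ and nonempty $T\subseteq N$,
\begin{equation}\label{eq:dom}
\rho(i,T)\le\kappa\max_{j\in T}\rho(j,T).
\end{equation}
This is a finite form of the known domination principle for quasi-metric kernels (see \cite{GV}). We include a proof to obtain the constant.

Fix $i$, and put $\widetilde K_{jl}=K_{jl}/(K_{ij}K_{il})$ and $\tilde v_m=v_mK_{im}$. Dividing \eqref{eq:four} by $K_{ij}K_{il}K_{im}$ gives
$$
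\kappa\widetilde K_{jl}\ge\min\{\widetilde K_{jm},\widetilde K_{lm}\}.
$$
Let $u$ minimize $\frac12u^T\widetilde Ku-\sum_ju_j$ over nonnegative vectors supported on $T$. A minimizer exists because $\widetilde K$ has positive entries. The first-order conditions give $(\widetilde Ku)_j\ge1$ for $j\in T$, with equality on the support of $u$.

For any $m\in N_+$, let $j$ maximize $\widetilde K_{jm}$ over the support of $u$. Then $\widetilde K_{lm}\le\kappa\widetilde K_{jl}$ for all $l$ in the support, so $(\widetilde Ku)_m\le\kappa(\widetilde Ku)_j=\kappa$.

Let $\beta=\max_{j\in T}\rho(j,T)$. By \eqref{eq:kernel}, each $j\in T$ satisfies $\sum_{m\in T}\tilde v_m\widetilde K_{jm}\le\beta\sum_{m\in N_+}\tilde v_m\widetilde K_{jm}$. Multiplying by $u_j$ and summing gives the middle inequality in
$$
\sum_{m\in T}\tilde v_m\le\sum_{m\in T}\tilde v_m(\widetilde Ku)_m\le\beta\sum_{m\in N_+}\tilde v_m(\widetilde Ku)_m\le\kappa\beta\sum_{m\in N_+}\tilde v_m .
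$$
This is \eqref{eq:dom}.

At depth one, $L_i(T)\le\rho(i,T)$ and $\rho(j,T)\le\rho_*+L_j(T)$. So \eqref{eq:mp} holds with $c_0=\kappa\rho_*$ and $c_1=\kappa$. By Lemma~\ref{lem:budget}(b), $\LP(B)\ge\OPT$ for $B=\kappa(\rho_*+1/\alpha)$. Take $\sigma=1/(\alpha B)\le1$. Jensen's inequality gives $\E[e^{-\alpha L_i(A)}]\ge1/e$, and \eqref{eq:master} completes the proof. \hfill$\square$

\end{document}
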